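# Tenability Is PSPACE-Complete at Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tenability, introduced by Andrews, San Mauro and Spoerl, accepts a set of arguments when a proponent can sustain it in a debate, adapting her replies to the attacks that are actually made. They proved that tenability and strong tenability are PSPACE-complete on finite argumentation frameworks. The classical semantics become tractable when treewidth is bounded, and their result leaves open whether these two do as well.

We show that both remain PSPACE-complete. Deciding whether a single argument is tenable is PSPACE-complete on frameworks of treewidth two, even with bounded pathwidth and bounded degree. The value two is optimal unless P = PSPACE, because on forests all three tenability notions coincide and can be decided in linear time. Strong tenability of a single argument is PSPACE-complete on frameworks of treewidth at most four and bounded pathwidth. It follows, with no complexity assumption, that neither tenability nor strong tenability is definable in monadic second-order logic.

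## 1 Introduction

An argumentation framework (AF), in the sense of Dung [7], is a directed graph whose vertices are arguments and whose arcs are attacks. Most semantics certify an argument by one set that meets all relevant objections at once. Andrews, San Mauro and Spoerl [1] proposed letting the defense depend on the objections. Their *static tenability* allows one exchange between a proponent and an opponent. Their *tenability* and *strong tenability* allow an extended debate in which commitments accumulate.

By [1, Theorem 4.6], static tenability is $\Pi^P_2$-complete, and the other two notions are PSPACE-complete. The reduction copies the incidence graph of a Boolean formula into the framework. It is natural to ask how much of the difficulty comes from this graph and how much from the debate itself. Three lines of earlier work bear on the question.

- The classical semantics are definable in monadic second-order logic (MSO). By Courcelle's theorem [6], their acceptance problems take linear time on frameworks of bounded treewidth. Dunne [8] brought this method to argumentation, and Dvořák, Pichler and Woltran [9] gave explicit algorithms.

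- Weak semantics can be much harder than the classical ones. Dvořák, Ulbricht and Woltran [10] proved PSPACE-completeness for weak admissibility on general frameworks.

- Outside argumentation, PSPACE-hardness sometimes survives a bound on width. Atserias and Oliva [2] proved this for quantified Boolean formulas of bounded pathwidth. Banerjee and Hoang [3] proved it for Token Sliding at treewidth two and Token Jumping at treewidth three.

This paper strengthens both PSPACE-hardness results of [1]. Tenability is PSPACE-complete at treewidth two and decidable in linear time at treewidth one. Strong tenability is PSPACE-complete at treewidth four. We do not settle strong tenability at treewidth two or three.

Section 2 describes the patterns behind the reductions, and Section 3 fixes the definitions. Section 4 states the main theorem and the steps of its proof. Section 5 draws consequences for the comparison with other semantics, and Section 6 lists open problems. The proofs are in Section 7.

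## 2 Motivation

Two parts of a framework of small treewidth can interact only through a few arguments. Commitments are never withdrawn, so each of these arguments changes status only a few times. This suggests that little information can pass between the parts. The following patterns show how much more can be conveyed.

**Premature reply.** In the tenability game, every pending attack must be answered in each move. Exchanges in distant parts of a framework therefore run side by side, and the *time* at which an argument is played can carry information.

A plain path $v_3\rightarrowtail v_2\rightarrowtail v_1$ does not measure time, because a player may assert $v_1$ and $v_3$ together. We add a *guard* $g$ with $v_2\rightarrowtail g\rightarrowtail v_3$. A player holding $v_3$ cannot answer $g$, and the other player loses access to $g$ on playing $v_2$.

**Stalling.** To use the guard, that player must also answer $v_1$, and must do so without $v_2$. We supply an emergency answer, called a *stall*, which can be refuted one move later. It is useful only in a move that ends the debate. Guards and stalls turn a path into a clock while keeping the treewidth at two.

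**Expiring challenge.** In the strong tenability game the opponent sets the pace, so clocks of this kind are unavailable. Suppose instead that he must choose between two conflicting attacks on the same argument. One advances a line of debate, and the other extracts a concession. The concession is then on offer only while he waits at that point. Moving along a path, he can present a long sequence of offers through a few shared arguments without ever taking one up. Another part of the framework can be made to depend on that sequence.

## 3 Notions of Tenability and Width

All frameworks $\mathcal F$ in this paper are finite. The set of arguments attacked by $A$ is $A^+$. Two arguments are *in conflict* if one attacks the other. We write $A\succeq B$ if $A$ is conflict-free and every member of $B$ that attacks $A$ belongs to $A^+$.

### 3.1 Static Tenability

**Definition 3.1** ([1]). A set $A$ is *statically tenable* if, for each conflict-free $B$, some $C\supseteq A$ satisfies $C\succeq B$.

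### 3.2 Strong Tenability and Tenability

**Definition 3.2** ([1]). In the *strong tenability game* for a conflict-free set $A$, the players Pro (she) and Opp (he) alternately choose conflict-free *positions* $X_0=A,X_1,X_2,\dots$ with $X_i\subseteq X_{i+2}$. Pro's positions have even index. The moves must satisfy
$$X_{2i}\not\succeq X_{2i+1}\qquad\text{and}\qquad X_{2i+2}\succeq X_{2i+1}.$$
The *tenability game* also requires $X_{2i+1}\succeq X_{2i}$. A player with no legal move loses. A set is *strongly tenable*, or *tenable*, if it is conflict-free and Pro has a winning strategy in the corresponding game.

Every play is finite, since Opp's positions grow strictly. We use three results from [1].

- Strong tenability implies tenability, which implies static tenability (Proposition 4.1).
- The winner of the strong tenability game is unchanged if each move after $X_0$ may add only one argument (Theorem 4.5).
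- Tenability and strong tenability are in PSPACE (Theorem 4.6).

### 3.3 Width

The *graph* of a framework joins two distinct arguments when they are in conflict. Degree, treewidth and pathwidth refer to this undirected graph.

A tree decomposition assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one. *Treewidth* is the least possible width, and *pathwidth* is the least width when the tree is a path. Forests are the graphs of treewidth at most one.

For a fixed MSO formula and a fixed treewidth bound, model checking can be done in linear time [5, 6]. It can also be done in logarithmic space [11].

## 4 Mathematical Analysis

**Theorem 4.1.** *For finite $\mathcal F$ and $A\subseteq\mathcal F$:*

*(a) Deciding whether $A$ is tenable is PSPACE-complete, even when $A$ is a singleton and $\mathcal F$ has treewidth at most $2$, pathwidth at most $7$, degree at most $10$, and no self-attacks or mutual attacks.*

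*(b) Deciding whether $A$ is strongly tenable is PSPACE-complete, even when $A$ is a singleton and $\mathcal F$ has treewidth at most $4$ and pathwidth at most $15$.*

*(c) Both problems can be decided in linear time at treewidth at most $1$. Static tenability can be decided in linear time under every fixed treewidth bound.*

Both reductions start from the truth problem for quantified Boolean formulas (QBFs)
$$\Phi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m),$$
where $n,m\ge1$ and the $C_j$ are nonempty clauses. This problem is PSPACE-complete under logspace reductions [14].

For part (a), we pass through a game in which replies cannot be made in advance.

**Definition 4.2.** A *board* is a finite acyclic digraph whose vertices, called *tokens*, each belong to Pro or to Opp. Every arc joins tokens with different owners. There is exactly one sink $a$, and it belongs to Pro. If $(v,u)$ is an arc, then $v$ *replies to* $u$, and $u$ is a *target* of $v$.

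In the *reply game*, Pro claims $a$ in move $0$. The players then alternately claim sets $M$ of their own unclaimed tokens, subject to two rules.

- **(R1)** Every target of every token in $M$ has already been claimed.
- **(R2)** Every token claimed in the preceding move has a reply in $M$.

A player with no legal move loses.

By (R2) every move is nonempty, so the game is finite. Guards and stalls enforce its rules inside the tenability game.

**Proposition 4.3.** *From a board $D$ one can compute in logspace a framework $\mathcal F(D)$ in which $\{a\}$ is tenable if and only if Pro wins the reply game on $D$. It has no self-attacks or mutual attacks. If $D$ has treewidth at most $2$, pathwidth at most $4$ and degree at most $4$, then the corresponding bounds for $\mathcal F(D)$ are $2$, $7$ and $10$.*

**Proposition 4.4.** *From a QBF $\Phi$ one can compute in logspace a board of treewidth at most $2$, pathwidth at most $4$ and degree at most $4$ on which Opp wins if and only if $\Phi$ is true.*

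Here Opp assigns a variable by choosing when to start a clock, and Pro selects a clause by choosing when to claim a particular token. The closest precedent is the Token Jumping reduction in [3]. It stores bits as clock offsets and tests clauses at scheduled times, an idea credited there to Abbas et al. In our game Opp can start the clocks whenever he likes. To make unintended starting times harmless, we place the clauses along a Sidon set, using an elementary variant of the Erdős–Turán construction [12].

Part (b) uses expiring challenges.

**Proposition 4.5.** *From a QBF $\Phi$ one can compute in logspace a framework of treewidth at most $4$ and pathwidth at most $15$, with an argument $a$, such that $\{a\}$ is strongly tenable if and only if $\Phi$ is true.*

The part of this framework that handles the quantifiers is a variant of the one in [1]. The attacks from literals to clauses are replaced by gadgets that compare two words through two shared arguments. These gadgets are inspired by the infinite chains in the free lattice on three generators [15], viewed as games in the manner of Joyal [13].

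On forests, the debate can be dispensed with.

**Proposition 4.6.** *Let the graph of $\mathcal F$ be a forest, and obtain $\mathcal F^\circ$ by deleting the self-attacking arguments. Then $A$ is statically tenable, tenable, or strongly tenable exactly when it is contained in an admissible set of $\mathcal F^\circ$.*

## 5 Comparison to other semantics

The admissible sets of $\mathcal F^\circ$ are exactly the cogent sets of $\mathcal F$ [4, Theorem 4.4]. Proposition 4.6 therefore says that on forests each tenability notion accepts precisely the subsets of cogent sets. Any example separating the three notions must have a cycle in its graph.

Andrews, San Mauro and Spoerl regard PSPACE-completeness as evidence that tenability has no description by simple labelings. Hardness at bounded treewidth gives an unconditional statement of this kind.

**Corollary 5.1.** *No MSO formula in the language of the attack relation defines the tenable sets in all finite frameworks of treewidth at most $2$. No such formula defines the strongly tenable sets in all finite frameworks of treewidth at most $4$.*

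This excludes every characterization that quantifies a fixed number of times over extensions, or over labelings with a fixed finite set of labels, and then checks a first-order condition. Static tenability has such a characterization, as do the admissible, complete, grounded, preferred and stable semantics.

## 6 Discussion

The hard instances for tenability are planar, since their treewidth is two, and each argument is in conflict with at most ten others. The formula is recorded in the lengths of paths, and the debate reads those lengths. Static tenability permits only one exchange and is tractable on the same frameworks.

### Conclusions and future work

Unless P = PSPACE, two is the least treewidth at which tenability is intractable. For strong tenability that value is two, three or four, and determining it remains open. The frameworks of Theorem 4.1(a) are not outerplanar in general, so the outerplanar case is also open. One may further ask whether hardness persists at bounded treedepth, which rules out the long paths used here.

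## 7 Supplementary Material

### 7.1 Proofs for Section 4

Each construction below uses only counting and arithmetic on polynomially bounded integers, so it can be carried out in logspace. All games are finite. Hence a strategy is winning as soon as it always provides a legal move.

#### 7.1.1 From boards to frameworks

**Proof of Proposition 4.3.** Every token of $D$ is an argument of $\mathcal F(D)$. For each arc $(v,u)$, add a *guard* $g_{vu}$ and the attacks
$$v\rightarrowtail u\rightarrowtail g_{vu}\rightarrowtail v.$$
For each token $w$, add two *stalls* $s_w,s'_w$ and their respective *refuters* $r_w,r'_w$, with the attacks
$$r_w\rightarrowtail s_w\rightarrowtail w,\qquad r'_w\rightarrowtail s'_w\rightarrowtail w,\qquad s_w\rightarrowtail s'_w,\qquad s_w\rightarrowtail r'_w\rightarrowtail r_w.$$
There are no self-attacks or mutual attacks.

*Width.* Extend a tree decomposition of $D$ by the bags $\{u,v,g_{vu}\}$ and, for each $w$, the sequence of bags $\{w,s_w,s'_w\}$, $\{s_w,s'_w,r'_w\}$, $\{s_w,r'_w,r_w\}$. This preserves width at most $2$.

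In a path decomposition, insert copies of suitable bags, enlarged by a guard or successively by $\{s_w,s'_w,r'_w\}$ and $\{s_w,r'_w,r_w\}$. This increases the width by at most $3$. A token of degree $d$ acquires degree $2d+2$, and every new argument has degree at most $4$.

*Local properties.* Let $T$ be conflict-free. Call an argument *fatal* for $T$ if it attacks $T$ and each of its attackers is in conflict with a member of $T$. No conflict-free superset of $T$ attacks a fatal argument.

- **(F1)** If $v\in T$, then each guard $g_{vu}$ is fatal for $T$. Its only attacker is $u$, which conflicts with $v$.

- **(F2)** The set $T$ contains at most one stall at $w$, and the refuter of a stall in $T$ is fatal for $T$. Indeed, the only attacker of $r_w$ is $r'_w$, which conflicts with $s_w$. The only attacker of $r'_w$ is $s_w$, which conflicts with $s'_w$.

- **(F3)** If $w\in T$, then $T$ contains no stall at $w$, and some stall at $w$ is not attacked by $T$. If $r_w\notin T$, take $s_w$. Otherwise $r'_w\notin T$, and we take $s'_w$.

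*Simulation.* Call the player with a winning strategy in the reply game the *winner*, and the other player the *adversary*. We show that the winner also wins the tenability game for $\{a\}$.

The winner maintains a parallel play of the reply game that follows the winning strategy, with two invariants.

- The winner's position is exactly the set of tokens the winner has claimed.
- The adversary's own tokens in the adversary's position are exactly those the adversary has claimed. This position may contain other arguments too.

The opening $\{a\}$ corresponds to move $0$. If the winner is Opp, treat this opening as a legal move of the adversary and respond as in Case 1.

Suppose the winner holds $S$ and the adversary moves to $T$. Let $M$ be the set of the adversary's unclaimed tokens in $T$. No guard in $T$ attacks $S$: if $v\in S$, each target $u$ of $v$ lies in $T$ by (R1), and $u$ conflicts with $g_{vu}$.

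*Case 1: $T$ contains no stall, and $M$ satisfies (R1).* Let $v$ be a token from the winner's last move. The set $T$ attacks $v$. For $v=a$, this is required of Opp's first move. Otherwise it holds because $v$ attacks a target in $T$ and $T\succeq S$.

The attacker is neither a guard nor a stall, so it is a token replying to $v$. By (R1) it was not claimed earlier, so it lies in $M$. Thus $M$ satisfies (R2) and is a legal move.

Let $N$ be the strategy's response to $M$. The winner plays $S'=S\cup N$. This set is conflict-free because its tokens have the same owner. As above, its only attackers in $T$ are claimed tokens of the adversary. Each of these has a reply in $S'$ by (R2), so $S'\succeq T$.

Any $v\in N$ attacks $T$, and no reply to $v$ has been claimed. Hence $T\not\succeq S'$. The move is therefore legal for either player, and the invariants are preserved.

*Case 2: $T$ contains a stall, or some $v\in M$ has an unclaimed target $u$.* Form $S'$ by adding to $S$:

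- the refuter of each stall in $T$;
- for each of the adversary's tokens $w\in T$, one stall at $w$ that $T$ does not attack;
- the guard $g_{vu}$ for one such pair $(v,u)$, if there is one.

By (F2) and (F3), at most one of $s_w,s'_w,r_w,r'_w$ is added for each $w$. No added argument is in conflict with a token of $S$. Hence $S'$ is conflict-free.

By (F1)–(F3), $T$ attacks no added argument. Its attackers of $S$ are stalls and tokens of the adversary, all of which $S'$ attacks. So $S'\succeq T$.

Finally, $S'$ contains an argument that is fatal for $T$. Thus the move is legal for either player, and the adversary has no response. ∎

#### 7.1.2 Clocks and the reply game

We now prove Proposition 4.4. Repeat each clause of $\Phi$ exactly $2n+1$ times, and let $m$ count the clauses after this step. An assignment that falsifies a clause now falsifies at least $2n+1$ of them. Put
$$z_j=2mj^2+j\quad(1\le j\le m),$$
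$$R=2n+4m+2,\qquad K=10R,\qquad L=Kz_m+R+1.$$
Thus $R$ and $K$ are even, $L$ is odd, and $z_1\ge4n+3$.

The $z_j$ form a Sidon set: a nonzero difference $z_j-z_{j'}$ determines $(j,j')$. Its residue modulo $2m$ determines $j-j'\ne0$. The difference then determines $j^2-j'^2$, and hence $j+j'$.

Set $\sigma(x_i)=2i$. Set $\sigma(\neg x_i)=2i+1$ if $x_i$ is existential, and $\sigma(\neg x_i)=2i$ if it is universal. For each literal $\ell$, let
$$W(\ell)=\{z_j-\sigma(\ell):\ell\in C_j\}\subseteq\{1,\dots,z_m\}.$$

A *chain* is a sequence of tokens with alternating owners, each replying to its predecessor. The board consists of chains called spines, clocks and probes. On clocks and probes, the odd-numbered tokens belong to Opp.

1. The *upper spine* has $2n+1$ tokens. Pro's tokens on it are, in order, $a=p_1,p_2,\dots,p_{n+1}$.

2. The *lower spine* has $2n+1$ tokens. Pro's tokens on it are, in order, $h=h_{n+1},h_n,\dots,h_1$.

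3. The *master clock* is $c_1,\dots,c_L$. The token $c_1$ replies to $p_{n+1}$, and $h$ replies to $c_{Kz_1-1}$.

4. The *master probe* is $d_1,\dots,d_{2m-1}$, where $d_1$ replies to $h$. In addition, $d_{2j-1}$ replies to $c_{Kz_j+R}$, and $d_{2j}$ replies to $c_{Kz_{j+1}-1}$.

5. For $W=\{w_1<\dots<w_q\}$, a *$W$-ladder at $i$* consists of a new clock $c_1,\dots,c_{2L}$ and a new probe $d_1,\dots,d_{2q}$. The token $c_1$ replies to $p_i$, and $d_1$, if present, replies to $h_i$. In addition,
$$d_{2k-1}\text{ replies to }c_{Kw_k-2R},\qquad d_{2k}\text{ replies to }c_{Kw_k+2R+1}.$$

6. An existential $x_i$ receives one $(W(x_i)\cup W(\neg x_i))$-ladder at $i$, which serves both literals. A universal $x_i$ receives a $W(x_i)$-ladder and a $W(\neg x_i)$-ladder at $i$, with their first clock tokens identified. In either case, call the first clock token $e_i$.

The parities ensure that each arc joins tokens with different owners. Listing the upper spine, the clocks, the lower spine and the probes in this order shows that the digraph is acyclic. Its only sink is $a$.

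**Lemma 7.1.** *The board has treewidth at most $2$, pathwidth at most $4$ and degree at most $4$.*

**Proof.** Each $h_i$ has degree at most $4$, and every other token has degree at most $3$.

A graph has treewidth at most $2$ if it can be emptied by repeatedly deleting a vertex of degree at most $2$ and joining its neighbors. A clock and its probe are two paths joined by noncrossing edges, so they can be eliminated in this way from their far ends. Once the tokens $e_i$ are also eliminated, only the two spines remain, with some edges $p_ih_i$. These edges are again noncrossing, so the rest can be eliminated too.

By advancing along one path at a time, we give each clock and its probe a path decomposition with bags of size at most $3$ and with $c_1$ in the first bag. For a universal variable, reverse one of its two decompositions and concatenate them. Add $p_i,h_i$ to all bags for variable $i$, and add $p_{n+1},h$ to those for the master clock and probe. Join the resulting decompositions by advancing along the spines. Every bag has size at most $5$. ∎

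The *reading* of a clock is the number of its claimed tokens. By (R1), these tokens form an initial segment, and the reading increases by at most one per move. We record two further facts.

- **(C1)** No probe token can be claimed before $h$. Until $h$ is claimed, (R2) therefore forces each newly claimed clock token to be answered by a successor on a clock.

- **(C2)** If a clock reads $y$ just before the move claiming $h$, its reading stays in $[y,y+R]$ for the rest of the game.

To see (C2), note that (R2) yields a sequence of successive replies starting at $h$, with one token from each remaining move. Such a sequence lies within the lower spine and one probe. Its length is at most $2n+1+4m<R$.

**Lemma 7.2.** *If $\Phi$ is true, Opp wins the reply game.*

**Proof.** Opp follows the upper spine and starts the master clock in move $t_0=2n+1$. Throughout the game, he answers each clock token of Pro with its successor. He also builds an assignment, in the order $i=1,\dots,n$.

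- If $x_i$ is universal, he claims $e_i$ in move $t_0+2iK$. Pro must at once continue at least one of its two clocks. He regards the literal of one such clock as true.

- If $x_i$ is existential, he chooses its true literal $\ell$ by a winning existential strategy for $\Phi$. He claims $e_i$ in move $t_0+K\sigma(\ell)$.

The assignment satisfies every clause. Since $z_1\ge4n+3$, it is complete before $h$ can be claimed. By (C1), the clock of each true literal $\ell$ then lags exactly $K\sigma(\ell)$ behind the master clock until $h$ is claimed.

Opp always has the required successor on a clock. The last token of the master clock is his own, and no other clock ever reads more than $L+R<2L$. So he wins if Pro never claims $h$.

Suppose she claims $h$, and let $y\ge Kz_1-1$ be the master reading just before that move. Let $j$ be greatest with $y\ge Kz_j-R-1$.

*Case 1: $y\ge Kz_j+R$.* Opp follows the master probe. The clock targets of $d_1,d_3,\dots,d_{2j-1}$ are already claimed. Either $d_{2j}$ does not exist, or its clock target has index $Kz_{j+1}-1>y+R$. In the latter case Pro can never claim it, by (C2).

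*Case 2: $y<Kz_j+R$.* Choose a true literal $\ell\in C_j$, with variable $x_i$. In its ladder, write $z_j-\sigma(\ell)=w_k$. The reading $y'=y-K\sigma(\ell)$ of that ladder's clock satisfies
$$Kw_k-2R\le y'\qquad\text{and}\qquad y'+R<Kw_k+2R+1.$$
Opp follows the lower spine to $h_i$ and then follows this ladder's probe. The clock targets of $d_1,d_3,\dots,d_{2k-1}$ are already claimed. By (C2), Pro can never claim $d_{2k}$.

In both cases, (R1) prevents Pro from claiming any token of a probe or of the lower spine that is off Opp's route. He can thus answer every token she claims. ∎

**Lemma 7.3.** *If $\Phi$ is false, Pro wins the reply game.*

**Proof.** Pro answers each token of Opp with its successor on its chain. At a shared token $e_i$, she continues just one of the two clocks. She will also claim $h$ at a suitable time.

Before $h$ is claimed, the only token she could fail to answer is the last token of the master clock. So we may assume that Opp starts this clock, say in move $t_0$.

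*The assignment.* Say that $x_i$ *starts in slot* $u\in\mathbb Z$ if $e_i$ is claimed in a move $t_i$ with
$$|t_i-t_0-Ku|\le4R.$$
Since $K>8R$, a variable starts in at most one slot. Pro regards an existential $x_i$ as false if it starts in slot $2i+1$, and as true otherwise. She assigns the universal variables by a winning universal strategy for $\Phi$.

The values of $x_1,\dots,x_{i-1}$ are settled before slot $2i$ begins. If a universal $x_i$ starts in slot $2i$, she therefore knows its value, and she continues the clock of its true literal. If it starts at any other time, she continues either clock. The assignment is settled before the master clock reads $Kz_1-1$, and it falsifies at least $2n+1$ clauses.

*Choosing the time.* Let *checkpoint $j$* be the moment when the master clock reaches $Kz_j-1$. It is then Pro's turn. Call the checkpoint *clear* if, for every $W$-ladder, the reading $y$ of its clock satisfies
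$$|y-Kw|>3R+1\qquad\text{for all }w\in W.$$
Pro adds $h$ to her move at the first clear checkpoint.

Suppose that the play reaches all $m$ checkpoints and none is clear. For each $j$, there are a literal $\ell$ of some variable $x_i$ and a clause $C_{j'}\ni\ell$ such that the reading $y$ of the clock of $\ell$ at checkpoint $j$ satisfies
$$|y-K(z_{j'}-\sigma(\ell))|\le3R+1.$$
In particular $y>1$, so Pro has continued this clock. By (C1), $y=Kz_j-1-(t_i-t_0)$. Since $3R+2\le4R$, the variable $x_i$ starts in slot
$$u_i=z_j-z_{j'}+\sigma(\ell).$$

If $j'=j$, this slot is $\sigma(\ell)$. For existential $x_i$, this makes $\ell$ true by definition. For universal $x_i$, the literal $\ell$ is true because Pro continued its clock. In either case $C_j$ is true.

Thus $j'\ne j$ whenever $C_j$ is false. Then $z_j-z_{j'}=u_i-\sigma(\ell)$ is a nonzero number that depends only on $\ell$. By the Sidon property, $\ell$ determines $j$. There are only $2n$ literals, so at most $2n$ clauses are false. This is a contradiction.

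*The remaining moves.* Unless she has already won, Pro therefore claims $h$ at some clear checkpoint $j$. We check that she can answer each later token of Opp. This is immediate on the spines and on the ladder clocks, which end with her tokens.

By (C2), the master reading stays below $Kz_j+R$. Hence Opp never claims $c_L$, and on the master probe he can claim $d_{2k-1}$ only for $k<j$. For such $k$, the token $d_{2k}$ exists and its clock target $c_{Kz_{k+1}-1}$ is already claimed.

Suppose Opp claims $d_{2k-1}$ in a ladder whose clock read $y$ at the checkpoint. By (R1) and (C2), $y\ge Kw_k-3R$. Since the checkpoint was clear, $y>Kw_k+3R+1$. So the clock target of $d_{2k}$ is already claimed, and Pro can reply. ∎

Lemmas 7.1–7.3 prove Proposition 4.4.

#### 7.1.3 Readers, writers and strong tenability

We now prove Proposition 4.5. The notation is independent of the preceding subsections.

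Number the literals by a bijection $\nu$ onto $\{1,\dots,N\}$, where $N=2n$. Define words over the *colors* $0,1,2$ by
$$\operatorname{core}(\ell)=(01)^{2\nu(\ell)}(02)^{2(N-\nu(\ell))},\qquad \operatorname{word}(\ell)=\operatorname{core}(\ell)\,012.$$
Each $\operatorname{word}(\ell)$ has length $L=4N+3$, and its consecutive letters are distinct. Counting the letters $1$ and $2$ gives
$$\operatorname{core}(\ell')\text{ is a subsequence of }\operatorname{word}(\ell)\quad\Longrightarrow\quad\ell'=\ell.\tag{$*$}$$

The framework has arguments $f,g,v_1,\dots,v_n$, with $v_i\rightarrowtail g$ for each $i$. A *denial* of $f$ is a fresh argument that attacks $f$ and is attacked by it. Denials of $v_i$ are defined likewise. A denial of $g$ is a fresh argument that is attacked by $g$ and does not attack it. Each use of a denial in the construction creates a new copy.

Each color has signals and countersignals.

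| color | signal | countersignal |
|---|---|---|
| $0$ | $f$ | a denial of $f$ |
| $1$ | a denial of $f$ | $f$ |
| $2$ | a denial of $g$ | $g$ |

A signal and a countersignal conflict exactly when their colors agree. Signals of the same color do not conflict.

The remaining arguments are *stations* and *questions*. A question attacks its listed *targets* and is attacked by its listed *answers*. Two *rival* questions have the same target and attack each other. There are no further attacks.

1. **Quantifiers.** There are stations $a=p_1,\dots,p_{n+m}$, and one station for each literal. If $x_i$ is existential, one question has target $p_i$ and answers $x_i,\neg x_i$. If $x_i$ is universal, two rivals have target $p_i$, one with answer $x_i$ and one with answer $\neg x_i$. In both cases, another question has targets $x_i,\neg x_i$ and answer $p_{i+1}$.

2. **Readers.** Let $\ell$ be a literal of $x_i$, with $\operatorname{word}(\ell)=\gamma_1\cdots\gamma_L$. Its *reader* has stations $r_1=\ell,r_2,\dots,r_L$. Each $r_k$ is the target of two rivals, a *step* and a *stop*. The answers to the step are a signal of color $\gamma_k$ and, if $k<L$, the station $r_{k+1}$. The answer to the stop is a denial of $v_i$.

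3. **Writers.** Each occurrence of a literal $\lambda$ in a clause has a *writer*, with stations $u_0,\dots,u_L$. Write $\operatorname{word}(\neg\lambda)=\gamma_1\cdots\gamma_L$. For $k<L$, a *step* has target $u_k$, and its answers are $u_{k+1}$ and a denial of $g$. For $k\ge1$, a *stop* has target $u_k$, and its answer is a countersignal of color $\gamma_k$. A step and a stop with the same target are rivals.

4. **Clauses.** A question $C_j$ has target $p_{n+j}$. Its answers are the stations $u_0$ of the writers of that clause. For $j<m$, it has a rival with answer $p_{n+j+1}$.

**Lemma 7.4.** *This framework has treewidth at most $4$ and pathwidth at most $15$.*

**Proof.** Delete $f$, $g$ and the readers, keeping the literal stations and the $v_i$. Join each $v_i$ to $x_i$ and $\neg x_i$.

Every block of the resulting graph is an edge, a triangle, or the block of a variable. The block of a variable consists of three internally disjoint paths between $x_i$ and $\neg x_i$, with a triangle added on one edge in the universal case. The graph therefore has a tree decomposition of width $2$. Add $f,g$ to every bag.

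For each literal $\ell$ of $x_i$, some bag now contains $\{f,g,v_i,\ell\}$. The stations and steps of the reader of $\ell$ form a path starting at $\ell$. Attach a sequence of bags, each consisting of $f,g,v_i$ and two consecutive vertices of that path.

Let $b_k$ be the step at $r_k$. To the bag $\{f,g,v_i,r_k,b_k\}$, attach a bag consisting of $v_i,r_k,b_k$, the stop and its answer. If the signal answering $b_k$ is a denial, also attach a bag consisting of $f,g,b_k$ and that denial. All bags have size at most $5$.

For pathwidth, keep $f,g$ in every bag and process the variables and then the clauses in order. For variable $i$, keep $p_i,p_{i+1},v_i$, its literals and its quantifier questions, which are at most eight arguments. For a clause, keep its at most two stations $p_k$ and at most two questions. Meanwhile, traverse the attached readers or writers one at a time, keeping a station, its questions and their answers. This takes at most six more arguments, so every bag has size at most $16$. ∎

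By [1, Theorem 4.5], we may assume that each move adds one argument. Write $P$ for Pro's position. Opp must add an argument that attacks $P$ and is not attacked by $P$. Pro must then add an attacker of it. Each must remain conflict-free. There is no further condition, since $P$ already attacks all of Opp's earlier arguments.

By induction, the play has the following form.

- Opp plays only questions, $g$, or some $v_i$. Every other attack on $P$ is mutual and hence already answered.
- Pro meets a question with a listed answer, since its rival, if any, attacks $P$.
- Pro meets $g$ with some $v_i$, and meets $v_i$ with a denial of $v_i$.

A reader or writer is *active* if its first station is in $P$. It *stands at* its last station in $P$.

**Lemma 7.5.** *If $\Phi$ is false, $\{a\}$ is not strongly tenable.*

**Proof.** Opp goes through the quantifier questions, following a winning universal strategy. Then $P$ contains exactly one literal of each variable, and these literals falsify some clause. He proceeds to the question of that clause.

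Pro must activate the writer of a false literal $\lambda$. The reader of $\neg\lambda$ is active and has the same word $\gamma_1\cdots\gamma_L$. For $k=1,\dots,L$, Opp plays as follows, starting with the writer at $u_{k-1}$ and this reader at $r_k$.

He first asks the step at $u_{k-1}$. Suppose Pro answers with the denial of $g$. He then plays $g$. This is legal, because he has played no stop and no $v_i$, and $P$ contains no $v_i$. Pro must answer with some $v_i$.

The active reader for $x_i$ stands at a station whose step has not been asked. Opp asks the stop there. Its only answer conflicts with $v_i$, so Pro loses. She must therefore answer the writer's step with $u_k$.

Opp next asks the step at $r_k$. If Pro answers with the signal, he asks the stop at $u_k$. Its only answer is a countersignal of the same color, so she loses. She must therefore answer with $r_{k+1}$.

For $k=L$, no such station exists. Hence Opp wins. ∎

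**Lemma 7.6.** *If $\Phi$ is true, $\{a\}$ is strongly tenable.*

**Proof.** The quantifier questions can only be asked in order, although Opp may ask other questions in between. Pro answers them by a winning existential strategy. Opp can ask at most one clause question, and she answers it with the writer of a true literal $\lambda$. Thus every active reader belongs to a true literal, while an active writer carries the word of the false literal $\neg\lambda$.

Pro always answers a reader's stop with its denial. She answers $v_i$ with any denial of $v_i$. Her other moves depend on the phase of the play. If the writer stands at $u_k$ with $k\ge1$, call its $k$th letter the *current color*. Otherwise there is no current color.

*First phase.* Pro answers a writer's step with the next station. She answers a reader's step with the next station if the letter of that step is the current color.

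Suppose this rule tells her to advance a reader from $r_k$. Consecutive letters of its word differ, and the writer never moves backwards. So the first $k$ letters of the reader form a subsequence of $\operatorname{word}(\neg\lambda)$. By $(*)$, $k<4N$. Thus the next station exists, and no reader enters its final segment $012$ during this phase.

The phase ends at the first of the following events, which fixes a color $c$.

(i) Opp asks a reader's step whose letter is not the current color. Let $c$ be that letter, and let $x_{i^*}$ be the reader's variable. Pro answers with the signal.

(ii) Opp asks the writer's stop. Pro answers with the countersignal and chooses $c\in\{0,1\}$ different from its color.

*Second phase.* Pro plays as follows.

- She answers a reader's step with the signal if its letter is $c$, and with the next station otherwise. That station exists, because every reader meets $c$ in its final segment at the latest.
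- She answers a writer's step with the denial of $g$, and a writer's stop with the countersignal.
- She answers $g$ with $v_{i^*}$.

It remains to check that $i^*$ is defined when needed and that $P$ stays conflict-free. Stations conflict only with questions, so we can ignore them.

The writer does not advance in the second phase, and its step and stop are rivals. It therefore contributes at most one argument other than a station. That argument is a denial of $g$ or a countersignal whose color is not $c$. Every signal played for a reader has color $c$. These arguments, together with any denials of the $v_i$, are conflict-free. Only $v_{i^*}$ remains to be considered.

Suppose Opp plays $g$. Then $P$ contains a denial of $g$. So either $c=2$, or a writer's step was asked in the second phase. Both possibilities require event (i), and hence $i^*$ is defined.

Both possibilities also exclude Pro ever playing $g$, which she does only at a writer's stop of color $2\ne c$. Consequently Opp never plays any $v_i$. Pro can then play a denial of $v_{i^*}$ only in answer to a stop on a reader of $x_{i^*}$.

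Only one such reader is active, and it never advances after event (i). Opp has asked the step at every station it has reached, so he cannot ask any of its stops, before or after that event. Thus $P$ never contains $g$ or a denial of $v_{i^*}$. These are the only arguments in conflict with $v_{i^*}$.

Pro therefore always has a legal move, and she wins. ∎

Lemmas 7.4–7.6 prove Proposition 4.5.

#### 7.1.4 Forests and the main theorem

**Proof of Proposition 4.6.** No conflict-free set contains a self-attacker, so we may work in $\mathcal F^\circ$.

If $A$ is contained in an admissible set $C$, Pro answers any first move of Opp with $C$. He then has no move, so $A$ is strongly tenable. By the implications between the three notions, it remains to extend a statically tenable $A$ to an admissible set.

Call $B$ *answerable* if some $C\supseteq A$ satisfies $C\succeq B$. We must show that the set of all arguments is answerable. Suppose not, and take an inclusion-minimal unanswerable set $B$. By static tenability, $B$ is not conflict-free.

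Choose an attack $u\rightarrowtail v$ within $B$ as follows. If $B$ contains a mutual attack, take one. Otherwise the attacks within $B$ form an oriented forest, and we choose $u\rightarrowtail v$ so that $u$ has no attacker in $B$.

By minimality, there are $C_u,C_v\supseteq A$ with
$$C_u\succeq B\setminus\{u\},\qquad C_v\succeq B\setminus\{v\}.$$
Since $B$ is unanswerable, $u$ attacks $C_u$ and $u\notin C_u^+$. Likewise, $v$ attacks $C_v$ and $v\notin C_v^+$. It follows that $u\notin C_u\cup C_v$ and $v\notin C_v$.

Delete the edge $uv$, and let $U$ be the component containing $u$. Put
$$C=(C_v\cap U)\cup(C_u\setminus U).$$
This set contains $A$. It omits $u$, so it is conflict-free.

On the neighborhood of each $b\in B\setminus U$, the set $C$ agrees with $C_u$. On the neighborhood of each $b\in (B\cap U)\setminus\{u\}$, it agrees with $C_v$. Therefore $C\succeq B\setminus\{u\}$. Since $B$ is unanswerable, $u$ attacks $C$ and $u\notin C^+$.

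Suppose the chosen attack is mutual. Then $v\notin C_u$, because $u\notin C_u^+$. So $C$ agrees with $C_v$ on the whole neighborhood of $u$. This contradicts $C_v\succeq B\setminus\{v\}$.

Otherwise every attacker of $u$ lies in $U$, so $u\notin C_v^+$. Since $C_v\succeq B\setminus\{v\}$, the argument $u$ does not attack $C_v$ either. Hence $C_v\cup\{u\}$ is conflict-free. It attacks $v$, and no member of $B$ attacks $u$. Thus $C_v\cup\{u\}\succeq B$, again a contradiction. ∎

**Proof of Theorem 4.1.** Membership in PSPACE is given by [1, Theorem 4.6].

Propositions 4.3 and 4.4 produce a framework with the bounds in (a) in which $\{a\}$ is tenable exactly when $\Phi$ is false. Since PSPACE is closed under complement, (a) follows. Proposition 4.5 gives (b).

Definition 3.1 quantifies over two sets of arguments and then states a first-order condition. It is therefore an MSO formula, and static tenability takes linear time under every fixed treewidth bound [5, 6]. By Proposition 4.6, the same algorithm decides the other two notions on forests. This proves (c). ∎

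### 7.2 Proof for Section 5

**Proof of Corollary 5.1.** Suppose one of the two formulas exists. By [11], it can be evaluated in logspace on frameworks with the stated treewidth bound. Compose this algorithm with the logspace reduction of Propositions 4.3 and 4.4, or with that of Proposition 4.5. The result decides the truth of QBFs in logspace. Then every problem in PSPACE is decidable in logspace, contrary to the space hierarchy theorem. ∎
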